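# A SHORT PROOF OF THE GLOBAL CONVERGENCE OF A PARAMETER-ADJUSTING LEVENBERG-MARQUARDT METHOD UNDER LEVEL BOUNDEDNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The parameter-adjusting Levenberg-Marquardt (PALM) method of Qi, Xiao and Zhang accepts a step when the ratio of actual to predicted reduction exceeds a threshold $\eta\in[0,1/4)$. For a continuously differentiable system with a bounded initial level set, we give a short proof that the gradients of the merit function tend to zero if $\eta>0$, and do so along a subsequence if $\eta=0$. The proof also covers their modified (MPALM) method. Convergence of the whole gradient sequence was originally stated for $\eta=0$ as well. We show by a one-dimensional example that this statement is false for both methods.

2020 Mathematics Subject Classification. Primary: 90C30, 65K05.

Key words and phrases. Levenberg-Marquardt method, global convergence, acceptance threshold, counterexample.

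## 1. Introduction.

Let $F:\mathbb R^n\to\mathbb R^m$ be continuously differentiable, with Jacobian $JF$, and consider the equations

$$F(x)=0. \tag{1}$$

Put

$$f(x)=\tfrac12\|F(x)\|^2,\qquad B(x)=JF(x)^TJF(x),$$

so that $\nabla f(x)=JF(x)^TF(x)$. Vector norms are Euclidean and matrix norms are spectral. We write $f_k,F_k,\nabla f_k,B_k$ for the values at an iterate $x_k$. The Levenberg-Marquardt (LM) method [4, 6] seeks a stationary point of $f$ by trying the steps

$$p_k=-[B_k+\mu_kI]^{-1}\nabla f_k,\qquad \mu_k>0. \tag{2}$$

In the PALM method of Qi, Xiao and Zhang [8], the ratio of actual to predicted reduction controls $\mu_k$ (compare Fletcher [2, Section 5.2]), and a step is accepted when this ratio exceeds $\eta\in[0,1/4)$. The main result of [8] is that $\nabla f_k\to0$ when the initial level set of $f$ is bounded. No Lipschitz condition is imposed.

The usual proof of such a result has two stages. One first shows that $\liminf\|\nabla f_k\|=0$. One then follows the iterates from a large gradient to a small one, bounds the length of this path by the decrease of $f$, and invokes uniform continuity of $\nabla f$. For trust region methods, see [1, Section 6.4], [7, Chapter 4] and the recent account [9]. The analysis in [8] is modelled on this scheme and estimates the predicted reduction through a trust region subproblem and its Cauchy point. Kanzow and Steck [3, Section 3] treat a closely related regularized method without the Cauchy point, but with both stages and a preliminary lemma showing that infinitely many steps succeed.

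This paper differs from those treatments in two ways. First, our proof rests on a single lemma: $\mu_k$ cannot tend to infinity along a subsequence that approaches a nonstationary point. Under level boundedness, the lower limit for $\eta\ge0$ and the full limit for $\eta>0$ then follow from one inequality. The proof needs no subproblem, no Cauchy point, no summation of decreases along a path and no uniform continuity. Second, we settle the case $\eta=0$. Theorems 2.3 and 3.3 of [8], which concern $\eta>0$, are proved here exactly as stated. Theorems 2.2 and 3.2 of [8] assert the full limit for $\eta=0$. We prove them with $\liminf$ in place of $\lim$, and we show that with $\lim$ they are false.

Several ingredients have precedents. The behaviour of the LM step for large $\mu$ goes back to Marquardt [6], and it is used to control the ratio in [3, Lemmas 3.2 and 3.3]. The closest relative of our lemma is the analysis of Manns [5], who follows runs of iterations with a doubling trust region radius in a metric space. Here the corresponding bookkeeping is reduced to one set of pairs $(x,\mu)$ and one triangle inequality. Our counterexample is an LM analogue of the nearly cycling example of Yuan [10] for trust region methods with $\eta=0$.

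Section 2 contains the convergence proof for PALM, and Section 3 carries it over to MPALM. Section 4, which those proofs do not use, gives the counterexample.

## 2. The parameter-adjusting LM method.

The actual reduction, the reduction predicted by the quadratic model, and their ratio are

$$A_k=f_k-f(x_k+p_k),\qquad P_k=-\nabla f_k^Tp_k-\tfrac12p_k^TB_kp_k,\qquad \rho_k=A_k/P_k. \tag{3}$$

**Algorithm 1 (PALM [8]).** Choose $x_0\in\mathbb R^n$, $\mu_0>0$ and $\eta\in[0,1/4)$. For $k=0,1,2,\dots$, compute $p_k$ from (2) and $\rho_k$ from (3), and set

$$\mu_{k+1}=\begin{cases}4\mu_k,&\rho_k<1/4,\\ \mu_k,&1/4\le\rho_k\le3/4,\\ \mu_k/2,&\rho_k>3/4,\end{cases}\qquad\quad x_{k+1}=\begin{cases}x_k+p_k,&\rho_k>\eta,\\ x_k,&\rho_k\le\eta.\end{cases}$$

If $\nabla f_k=0$, the ratio is undefined and the method stops at a stationary point. We therefore assume throughout that $\nabla f_k\ne0$ for all $k$.

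The matrix $B_k$ is positive semidefinite, and $p_k^TB_kp_k\le p_k^T[B_k+\mu_kI]p_k=-\nabla f_k^Tp_k$. Hence

$$P_k\ge\tfrac12\nabla f_k^T[B_k+\mu_kI]^{-1}\nabla f_k\ge\frac{\|\nabla f_k\|^2}{2(\|B_k\|+\mu_k)}>0. \tag{4}$$

Accepted steps thus decrease $f$, and since $f\ge0$,

$$f_k-f_{k+1}\to0. \tag{5}$$

The idea of the next lemma is as follows. Near a nonstationary point, a large parameter is halved repeatedly, and it reaches a moderate size before the iterates can move away. At that moment $f$ drops by a fixed amount, which can happen only finitely often.

**Lemma 2.1.** *Let $F$ be continuously differentiable and $\nabla f(\bar x)\neq0$. Then no subsequence generated by Algorithm 1 satisfies both $x_k\to\bar x$ and $\mu_k\to\infty$.*

**Proof.** Regard the step $p$ and the reductions $A,P$ as functions of $(x,\mu)$. Put $d=-\nabla f(\bar x)$ and $a=-\nabla f(\bar x)^Td>0$. As $(x,\mu)\to(\bar x,\infty)$,

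$$\mu p=-[B(x)/\mu+I]^{-1}\nabla f(x)\to d. \tag{6}$$

Hence $p\to0$ and $\mu P\to a$. Also $\mu A\to a$, because $A=-\nabla f(\xi)^Tp$ for some $\xi$ between $x$ and $x+p$. Fix $c>\|d\|$. By these limits, if $M$ is large enough, then every pair in

$$T=\Big\{(x,\mu):\ \mu\ge M,\ \ \|x-\bar x\|\le\frac cM+\frac c\mu\Big\}$$

satisfies

$$\|p\|\le\frac c\mu,\qquad \frac AP>\frac34,\qquad A\ge\frac a{2\mu}. \tag{7}$$

Suppose that $(x_k,\mu_k)\in T$. By (7), the step is accepted, $\mu_{k+1}=\mu_k/2$, and

$$\|x_{k+1}-\bar x\|\le\frac cM+\frac c{\mu_k}+\frac c{\mu_k}=\frac cM+\frac c{\mu_{k+1}}.$$

So the next pair is again in $T$, unless $\mu_k<2M$. Repeated halving therefore leads to an index $j\ge k$ with $(x_j,\mu_j)\in T$ and $\mu_j<2M$, and there (7) gives $f_j-f_{j+1}\ge a/(4M)$. By (5), this is impossible for large $k$. Thus $(x_k,\mu_k)\notin T$ for all large $k$, whereas a subsequence with $x_k\to\bar x$ and $\mu_k\to\infty$ would eventually lie in $T$. $\square$

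The convergence theorems use the same hypothesis as [8].

**Assumption 1.** $F$ is of class $C^1$, and $L(x_0)=\{x\in\mathbb R^n:f(x)\le f(x_0)\}$ is bounded.

**Theorem 2.2.** *Under Assumption 1, the iterates of Algorithm 1 with $\eta\in[0,1/4)$ satisfy*

$$\liminf_{k\to\infty}\|\nabla f_k\|=0.$$

**Proof.** Fix $\varepsilon>0$ and let $\mathcal N=\{k:\|\nabla f_k\|\ge\varepsilon\}$. The iterates lie in the compact set $L(x_0)$. Hence $\|B_k\|$ is bounded and, by Lemma 2.1, $\mu_k$ is bounded on $\mathcal N$. By (4), there is $\delta>0$ with $P_k\ge\delta$ on $\mathcal N$. A rejected step has $\rho_k\le\eta$ and an accepted step has $A_k=f_k-f_{k+1}$, so

$$\rho_k\le\max\Big\{\eta,\ \frac{f_k-f_{k+1}}\delta\Big\}\qquad\text{for }k\in\mathcal N. \tag{8}$$

By (5), every large $k\in\mathcal N$ has $\rho_k<1/4$, and so $\mu_{k+1}=4\mu_k$. Since $\mu_k$ is bounded on $\mathcal N$, the set $\mathcal N$ cannot contain all large integers. As $\varepsilon$ is arbitrary, the claim follows. $\square$

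For a positive threshold, the same inequality yields the full limit.

**Theorem 2.3.** *Under Assumption 1, the iterates of Algorithm 1 with $\eta\in(0,1/4)$ satisfy*

$$\lim_{k\to\infty}\|\nabla f_k\|=0.$$

**Proof.** Take $\varepsilon$ and $\mathcal N$ as above. By (5) and (8), every large $k\in\mathcal N$ has $\rho_k\le\eta$, so $x_{k+1}=x_k$ and $k+1\in\mathcal N$. If $\mathcal N$ were infinite, it would contain all large integers, which we have just excluded. Hence $\mathcal N$ is finite for every $\varepsilon>0$. $\square$

## 3. The modified parameter-adjusting LM method.

The second method of [8] scales the parameter by the norm of the residual.

**Algorithm 2 (MPALM [8]).** Proceed as in Algorithm 1, with (2) replaced by

$$p_k=-[B_k+\mu_k\|F_k\|I]^{-1}\nabla f_k.$$

Since $\nabla f_k\ne0$ implies $F_k\ne0$, the step is well defined. Inequality (4) holds with $\mu_k\|F_k\|$ in place of $\mu_k$, and (5) follows as before.

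**Lemma 3.1.** *Lemma 2.1 also holds for Algorithm 2.*

**Proof.** From $\nabla f(\bar x)\ne0$ we get $F(\bar x)\ne0$. The limit (6) becomes

$$\mu p=-[B(x)/\mu+\|F(x)\|I]^{-1}\nabla f(x)\to d:=-\frac{\nabla f(\bar x)}{\|F(\bar x)\|}.$$

Again $a=-\nabla f(\bar x)^Td>0$, and the proof after (6) applies word for word. $\square$

**Theorem 3.2.** *Under Assumption 1, the iterates of Algorithm 2 satisfy $\liminf_{k\to\infty}\|\nabla f_k\|=0$ if $\eta\in[0,1/4)$, and $\lim_{k\to\infty}\|\nabla f_k\|=0$ if $\eta\in(0,1/4)$.*

**Proof.** Define $\mathcal N$ as before. By Lemma 3.1 and compactness, $\mu_k$ is bounded on $\mathcal N$, and so is $\mu_k\|F_k\|\le\mu_k\|F_0\|$. The modified form of (4) gives $P_k\ge\delta>0$ on $\mathcal N$, and hence (8). From that point on, the proofs of Theorems 2.2 and 2.3 are unchanged. $\square$

## 4. A counterexample for $\eta=0$.

The proof of [8, Theorem 2.2] ends by inferring $\mu_k\to\infty$ from the quadrupling of $\mu_k$ at all large indices of an infinite set. However, the parameter may be halved between those indices. In the following example it is quadrupled twice and halved five times in every seven iterations.

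**Theorem 4.1.** *For each of Algorithms 1 and 2 with $\eta=0$, there are $F:\mathbb R\to\mathbb R$, $x_0\in\mathbb R$ and $\mu_0>0$ such that Assumption 1 holds and $\limsup_{k\to\infty}|\nabla f_k|=1$.*

**Proof.** We prescribe the points, values and parameters, then choose slopes that produce the required steps, and finally interpolate. All congruences are modulo 7, and $\sim$ means that the quotient tends to 1.

(a) *Points, values and parameters.* Fix a $C^1$ function $H:\mathbb R\to\mathbb R$ with $H(x)=1+x^2$ for $x\le1/2$ and $H(x)=x$ for $x\ge1$. Put $\nu_0=1$ and, for $k\ge0$,

$$y_k=\begin{cases}1+4^{-k},&k\equiv0,\\ 2^{-k},&\text{otherwise},\end{cases}\qquad\quad \nu_{k+1}=\begin{cases}4\nu_k,&k\equiv0\text{ or }6,\\ \nu_k/2,&\text{otherwise}.\end{cases}$$

Since $\nu_{k+7}=\nu_k/2$, we have $\nu_k\to0$ and $4^k\nu_k\to\infty$. Write $q_k=y_{k+1}-y_k\neq0$ and $v_k=H(y_k)=1+4^{-k}$. Let $\lambda_k=\nu_k$ for Algorithm 1 and $\lambda_k=\nu_kv_k$ for Algorithm 2. In both cases $\lambda_k\sim\nu_k$.

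(b) *Slopes.* If $F(y_k)=v_k$ and $F'(y_k)=s$, the step from $y_k$ with parameter $\nu_k$ is $-v_ks/(s^2+\lambda_k)$. It equals $q_k$ exactly when

$$q_ks^2+v_ks+\lambda_kq_k=0.$$

The discriminant $D_k=v_k^2-4\lambda_kq_k^2$ tends to 1. For large $k$ we may thus choose the nonzero root

$$s_k=-\frac{v_k+\sqrt{D_k}}{2q_k}\quad\text{if }k\equiv0,\qquad\quad s_k=-\frac{2\lambda_kq_k}{v_k+\sqrt{D_k}}\quad\text{otherwise}.$$

The actual reduction from $y_k$ to $y_{k+1}$ is then $\frac12(v_k^2-v_{k+1}^2)\sim3\cdot4^{-k-1}$, and the predicted reduction is $-s_kq_k(v_k+s_kq_k/2)$. Table 1 lists the resulting asymptotics.

**Table 1. The prescribed steps as $k\to\infty$**

| $k \bmod 7$ | $q_k$ | $s_k$ | predicted reduction | ratio |
|---|---|---|---|---|
| $0$ | $\to-1$ | $\to1$ | $\to1/2$ | $\sim6\cdot4^{-k-1}\to0$ |
| $1,\dots,5$ | $=-2^{-k-1}$ | $\sim2^{-k-1}\nu_k$ | $\sim4^{-k-1}\nu_k$ | $\sim3/\nu_k\to\infty$ |
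| $6$ | $\to1$ | $\sim-\nu_k$ | $\sim\nu_k$ | $\sim3/(4^{k+1}\nu_k)\to0$ |

Hence there is $K$ such that, for all $k\ge K$, the slope $s_k$ is defined, and the ratio lies in $(0,1/4)$ if $k\equiv0$ or $6$ and exceeds $3/4$ otherwise.

(c) *Function definition.* By Table 1, $e_k:=s_k-H'(y_k)\to0$. Let $\varphi(t)=t(1-t^2)^2$ for $|t|\le1$ and $\varphi(t)=0$ elsewhere. Then $\varphi$ is $C^1$, $\varphi(0)=0$ and $\varphi'(0)=1$. With $r_k=4^{-k-1}$, define

$$F(x)=H(x)+\sum_{k\ge K}e_kr_k\,\varphi\Big(\frac{x-y_k}{r_k}\Big).$$

The intervals $[y_k-r_k,y_k+r_k]$ are pairwise disjoint and $e_k\to0$, so the series and its termwise derivative converge uniformly. Therefore $F$ is $C^1$, with $F(y_k)=v_k$ and $F'(y_k)=s_k$ for $k\ge K$. Since $F=H$ outside a bounded set, all level sets of $f$ are bounded.

(d) *Initial point.* Take $x_0=y_K$ and $\mu_0=\nu_K$. By (b) and induction, every step is accepted and $(x_j,\mu_j)=(y_{K+j},\nu_{K+j})$ for all $j\ge0$. Finally, $\nabla f(y_k)=v_ks_k$ tends to 1 along $k\equiv0$, and to 0 along the other indices. $\square$

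The parameters in this example become arbitrarily small. Every counterexample must share this feature.

**Proposition 4.2.** *Under Assumption 1, if a run of Algorithm 1 or 2 with $\eta=0$ has $\inf_k\mu_k>0$, then $\lim_{k\to\infty}\|\nabla f_k\|=0$.*

**Proof.** Call an infinite index set *bad* if $\|\nabla f_k\|$ is bounded away from zero on it. By the proofs of Theorems 2.2 and 3.2, $\mu_k$ is bounded on any bad set, and $\mu_{k+1}=4\mu_k$ for all its large elements.

Suppose that $\mathcal K$ is bad. Since $JF$ is bounded on $L(x_0)$, the nonincreasing sequence $\|F_k\|$ has a positive limit. For either algorithm there is thus a constant $C$ with $\|x_k-x_{k-1}\|\le C\|\nabla f_{k-1}\|$ for all $k\ge1$. By uniform continuity of $\nabla f$ on $L(x_0)$, if $\nabla f_{k-1}\to0$ along a subsequence, then $\nabla f_k\to0$ along it. Hence $\{k-1:k\in\mathcal K,\ k\ge1\}$ is also bad. Repeating this argument, we find for each fixed $i$ that

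$$\mu_k=4^i\mu_{k-i}\ge4^i\inf_j\mu_j\qquad\text{for all large }k\in\mathcal K.$$

For large $i$ this contradicts the boundedness of $\mu_k$ on $\mathcal K$. $\square$

## 5. Conclusions.

For a continuously differentiable system with a bounded initial level set, the global convergence of PALM and MPALM comes down to one fact: the parameter stays bounded on the iterations where the gradient stays away from zero. This gives $\nabla f_k\to0$ for $\eta\in(0,1/4)$ and $\liminf\|\nabla f_k\|=0$ for $\eta=0$. In the latter case the full limit can fail, but only when $\inf_k\mu_k=0$. Our example is constructed only in the class $C^1$, and we have not determined whether the same failure can occur for a real analytic $F$.
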